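\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global Mode Collapse of Stochastic Gradient Descent-Ascent for Every Dataset and Kernel Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a Generative Adversarial Network (GAN) can end with a generator that produces a single output, which keeps moving. Analyses of equilibria do not explain this, because a fully collapsed equilibrium is unstable. We prove that it is nevertheless the almost sure outcome of stochastic gradient descent-ascent when the discriminator is slow. The setting is a point-mass generator on a torus and a discriminator built from sufficiently many random features of the RBF kernel, trained with minibatches and instance noise. In every dimension, for every finite dataset, at every kernel width and from every initialization, all generated points merge at an exponential rate into one point that never settles. This happens even at learning rates for which the exact solution is locally exponentially stable under full-batch training. We also prove that collapse has probability zero when the ratio of the learning rates is below a constant, which locates the transition up to a polylogarithmic factor. No isolated points assumption is used.
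\end{abstract}

\section{Introduction}
A GAN fits a generator to data by training it against a discriminator \cite{goodfellow14}. Its best known failure is mode collapse. In the extreme form, all latent inputs are mapped to nearly the same output. The discriminator learns to reject that output, and the generator moves it elsewhere without regaining any diversity \cite{salimans,metz}.

The usual explanation is that, against a fixed discriminator, the best generator puts all of its mass at a maximum \cite{goodfellow16,metz}, and that gradient updates cannot separate identical outputs \cite{salimans}. This leaves the main question open. Outputs are never exactly identical, and the discriminator is not fixed. A discriminator trained against a tight cluster becomes convex at the cluster and pulls it apart. To explain collapse, one has to show that contraction beats this repulsion over an infinite horizon, along trajectories that do not converge.

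We show that it does, for a kernel discriminator that learns slowly enough relative to the generator. The generator may have enough points to reproduce the data exactly, and the discriminator can tell the data apart from every other distribution. The failure is therefore one of the training dynamics.

\subsection{Prior Work on Mode Collapse and Main Contributions}
Local analyses linearize gradient descent-ascent (GDA) at an equilibrium \cite{nagarajan,mescheder,wang}. Our starting point is the work of Becker, Pandit, Rangan and Fletcher \cite{becker22,becker23}, who study point masses and a kernel discriminator when the true points are isolated from each other. In \cite{becker22} they show that excess generated mass cannot rest stably on a true point, although it can be trapped nearby. In \cite{becker23} they compute the local rates, and give step size conditions for stability that allow an arbitrarily slow discriminator.

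Durr et al.\ \cite{durr} observe a transition to a moving collapsed cluster in simulations of coupled generator particles, and explain it heuristically. Jelassi et al.\ \cite{jelassi} prove that stochastic GDA fails to learn two correlated modes, for a linear generator, a cubic discriminator and a small initialization. Heusel et al.\ \cite{heusel} advocate a fast discriminator on the basis of a local convergence theorem.

Our contributions are as follows.
\begin{itemize}
\item With a slow discriminator, total collapse occurs almost surely from every initialization (Theorem~\ref{thm:main}). The dimension, the dataset and the kernel width are arbitrary. In particular, the narrow kernels that motivate the isolated points model are covered.
\item If the generated points ever share one peak of the discriminator, then with probability close to one they collapse at once and never recover (Theorem~\ref{thm:onset}).
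\item With a fast discriminator, total collapse almost surely does not occur (Theorem~\ref{thm:none}). Linear stability does not distinguish the two regimes (Corollary~\ref{cor:blind}).
\end{itemize}

The proof borrows the coupling used by Jin et al.\ to escape saddle points \cite{jin}, and the principle that local contraction and accessibility together give synchronization \cite{flandoli}. The genericity argument is a jet count of the kind used in singularity theory \cite{tougeron}. The main new step is Proposition~\ref{prop:curv}, which determines the sign of the average curvature along an unknown trajectory.

\section{Model}
We use the model of \cite{becker22,becker23} with two changes. The discriminator is trained on noisy minibatches. The sample space is the flat torus $\T=(\R/2\pi\Z)^d$, which excludes the escape to infinity found in \cite{becker22}.

\subsection{Target and Generated Distributions}
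Let
\begin{equation}
\PP_r=\sum_{i=1}^{N_r}p_i\delta_{x_i},\qquad \PP_g=\pt\sum_{j=1}^{N_g}\delta_{\xt_j},\qquad \pt=\frac1{N_g}.
\end{equation}
Here $N_r,N_g\ge2$, the true points $x_i$ are distinct, and the $p_i$ are positive and sum to one. Real samples are drawn from a distribution $\Q$ at Wasserstein-1 distance $\delta$ from $\PP_r$. The main case is $\Q=\PP_r$. Allowing a small $\delta>0$ also covers mixtures of narrow Gaussians.

\subsection{Kernel Discriminator}
Let $a:\T\to\R^m$ be a real-analytic feature map. Its inputs are perturbed by instance noise $\zeta\sim N(0,\tau^2I)$ \cite{sonderby}, where $\tau>0$ may be arbitrarily small. Put
\[
\phi(x)=\E\,a(x+\zeta),\qquad K(x,x')=\phi(x)\cdot\phi(x').
\]
With $f(x)=\theta\cdot\phi(x)$, the generator minimizes and the discriminator maximizes
\[
\int f\,d\Q-\int f\,d\PP_g-\frac\lambda2|\theta|^2,\qquad\lambda>0 .
\]

\textbf{Notation:} We identify a vector $g\in\R^m$ with the function $g(x)=g\cdot\phi(x)$. The symbols $\nabla g$ and $\nabla^2g$ denote derivatives in $x$, and $|g|$ is the Euclidean norm of the vector. We write
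\[
\bar\phi=\int\phi\,d\PP_r,\qquad w_y=\bar\phi-\phi(y).
\]
Thus $w_y/\lambda$ is the optimal discriminator between $\PP_r$ and a generator collapsed at $y$.

\subsection{Training Dynamics}
At step $t$ we independently draw $B$ samples $X_k\sim\Q$, $B$ uniform indices $J_k$, and $2B$ copies $\zeta_k,\zeta_k'$ of the noise. The updates are
\begin{align*}
W_t&=\frac1B\sum_{k=1}^B\big[a(X_k+\zeta_k)-a(\xt^t_{J_k}+\zeta'_k)\big],\\
\theta^{t+1}&=(1-\lambda\eta_d)\theta^t+\eta_dW_t,\\
\xt_j^{t+1}&=\xt_j^t+\eta_g\pt\,\nabla f^t(\xt_j^t).
\end{align*}
Replacing $W_t$ by its conditional mean gives the full-batch GDA of \cite{becker23}. We measure collapse by
\[
y_t=\xt_1^t,\qquad D_t=\max_j|\xt_j^t-y_t|,
\]
where $|x-x'|$ is the distance on $\T$.

\subsection{Effective Hyperparameters}
Set $g_t=\lambda\theta^t$ and
\[
\eps=\lambda\eta_d,\qquad\eta=\frac{\eta_g\pt}{\lambda},\qquad
\Gamma=\frac\eta\eps=\frac{\pt}{\lambda^2}\frac{\eta_g}{\eta_d}.
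\]
The dynamics become
\begin{equation}\label{eq:dyn}
g_{t+1}=(1-\eps)g_t+\eps W_t,\quad
\xt_j^{t+1}=\xt_j^t+\eta\nabla g_t(\xt_j^t).
\end{equation}
The discriminator remembers about $1/\eps$ steps, and $\Gamma$ is the normalized ratio of the learning rates.

We always take $\eps\le1$ and $g_0\in\G$, where $\G$ is the convex hull of $\{a(x)-a(x'):x,x'\in\T\}$. This compact set is invariant under \eqref{eq:dyn}. It contains zero and the rescaled optimal discriminator against any generator. Let $\Lambda=\max_{g\in\G,x\in\T}\|\nabla^2g(x)\|$. The \emph{slow discriminator regime} is
\begin{equation}\label{eq:regime}
\eta\Lambda\le1,\qquad\Gamma\ge\log^5(B/\eps).
\end{equation}
The first condition has the same form as the condition $\eta_g<\lambda\sigma^2$ of \cite{becker23}. For fixed $\eta_g$, $\lambda$ and $B$, the second holds for all small $\eta_d$.

\section{Global Collapse to a Moving Point}

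\subsection{Assumptions on the kernel}
We use five properties of the features and the data.
\begin{enumerate}
\item[(A1)] The only probability measure $\nu$ with $\int\phi\,d\nu=\bar\phi$ is $\PP_r$.
\item[(A2)] The map $\phi$ is an immersion, and $\nabla^2w_y(y)\succ0$ for all $y$.
\item[(A3)] Let $g_*=\phi(0)-\E\phi(U)$, with $U$ uniform on $\T$. The critical points of $g_*$ are nondegenerate, and exactly one is a local maximum.
\item[(A4)] Every $g\neq0$ has finitely many critical points, and $\nabla w_{x_i}(x_i)\ne0$ for all $i$.
\item[(A5)] There is no real-analytic curve $s\mapsto(g_s,y_s)$ on an open interval with $g_s\ne0$ and
\[
\dot g_s=w_{y_s}-g_s,\quad\nabla g_s(y_s)=0,\quad\det\nabla^2g_s(y_s)=0.
\]
\end{enumerate}
The first two say that the discriminator works as intended: it identifies the data, and its best response to a collapsed generator is repulsive in every direction. In particular, for $\Q=\PP_r$ every fully collapsed equilibrium is unstable. The third says that the kernel has a single peak. The last two exclude coincidences.

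All five hold for random features of the RBF kernel. Let
\[
\Theta_s(x)=\sum_{n\in\Z^d}e^{-s|n|^2/2}\cos(n\cdot x).
\]
Up to a constant factor, $\Theta_{\sigma^2}$ is the periodized RBF kernel of width $\sigma$.

\begin{proposition}\label{prop:rbf}
Fix any $d$, $\PP_r$, $\sigma>0$ and $\tau\in(0,\sigma/\sqrt2)$. Let $a_1,a_2,\dots$ be independent centered Gaussian processes on $\T$ with covariance $\Theta_{\sigma^2-2\tau^2}(x-x')$, and let $a=m^{-1/2}(a_1,\dots,a_m)$. Almost surely, $K(x,x')\to\Theta_{\sigma^2}(x-x')$ in $C^2$ as $m\to\infty$, and (A1)--(A5) hold for all sufficiently large $m$.
\end{proposition}

The proof is in Appendix~\ref{app:rbf}. From now on the features are fixed and satisfy (A1)--(A5). Probabilities refer to the training noise.

\subsection{Main result}
Let $q(y)=\min_i|y-x_i|$ be the distance to the dataset.

\begin{theorem}[Almost sure collapse]\label{thm:main}
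There are $c,\delta_0>0$, and for each $N_g$ an $\eps_0>0$, with the following property. Suppose that \eqref{eq:regime} holds, $\eps\le\eps_0$ and $\delta\le\delta_0$. Then from every initial state, almost surely,
\begin{subequations}\label{eq:collapse}
\begin{align}
&\limsup_{t\to\infty}\frac1t\log D_t\le-c\eta,\label{eq:c1}\\
&\limsup_{t\to\infty}|y_t-z|\ge c\quad\text{for every }z\in\T,\label{eq:c2}\\
&\liminf_{t\to\infty}\frac1t\sum_{k<t}q(y_k)\ge c.\label{eq:c3}
\end{align}
\end{subequations}
\end{theorem}

So the generated points merge exponentially fast, and the merged point moves forever. By \eqref{eq:c3}, averaging the generated distributions over time does not recover $\PP_r$ either. The rate in \eqref{eq:c1} does not depend on the batch size, which may be as large as $\eps\exp(\Gamma^{1/5})$.

From an arbitrary state, our proof waits for a rare sequence of minibatches, and this can take exponentially long. No waiting is needed once the generated points share a peak of the discriminator.

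\begin{theorem}[Fast and irreversible onset]\label{thm:onset}
Let $\bar g\in\G$, and let $\mathcal B$ be a closed ball of radius less than $\pi/2$, centered at a critical point of $\bar g$, on which $\nabla^2\bar g\prec0$. There is $\beta>0$ with the following property. Suppose that \eqref{eq:regime} holds, $\delta\le\delta_0$, $|g_0-\bar g|\le\beta$, and all generated points start in $\mathcal B$. Then, with probability tending to one as $\eps\to0$, \eqref{eq:collapse} holds and
\begin{equation}\label{eq:onset}
D_t\le\pi\exp\big(-\beta\eta\min\{t,1/\eps\}\big)\quad\text{for all }t\ge0.
\end{equation}
The convergence is uniform in $N_g$, $B$, $\eta$, $\Q$ and the initial state.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Choosing the learning rates}
A fast discriminator prevents total collapse.

\begin{theorem}[No collapse]\label{thm:none}
There is $c_0>0$ such that, if $\Gamma\le c_0$, $\delta\le c_0$ and $D_0>0$, then $\limsup_tD_t\ge c_0$ almost surely, for every $B$ and $N_g$.
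\end{theorem}

For small $\eps$ and $D_0>0$, the probability that $D_t\to0$ is therefore zero when $\Gamma\le c_0$ and one in the regime \eqref{eq:regime}. Linear stability gives no sign of this transition.

\begin{corollary}\label{cor:blind}
Let $\Q=\PP_r$, $N_g=N_r$ and $p_i=\pt$, and take the features of Proposition~\ref{prop:rbf} with $m$ large. Fix $B$ and a sufficiently small $\eta$. The exact solution $g=0$, $\xt_i=x_i$ is locally exponentially stable under full-batch GDA for every $\eps\in(0,1]$. Yet for all small $\eps$, stochastic GDA started at this solution satisfies \eqref{eq:collapse} almost surely.
\end{corollary}

The proofs are in Appendix~\ref{app:none}.

\section{Collapse Rate and Discriminator Curvature}
The spread of a tight cluster changes in one step by a factor of at most about $1+\eta h_t$, where
\[
h_t=\lambda_{\max}\big(\nabla^2g_t(y_t)\big).
\]
We need the time average of $h_t$ to be negative. To study it, put $\varsigma=\eps/B$ and define the \emph{capped chain}. It starts with $D_0\le\varsigma$ and follows \eqref{eq:dyn}, except that all generated points are reset to $y_t$ whenever an update produces $D_t>\varsigma$. It agrees with the true dynamics until the first reset. Write $h^\pm=\max\{\pm h,0\}$.

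\begin{proposition}\label{prop:curv}
There are $L,c,\delta_0>0$ such that the following holds with $T=\lceil L/\eps\rceil$. Under \eqref{eq:regime}, for $\delta\le\delta_0$ and small $\eps$, the capped chain satisfies
\begin{subequations}
\begin{align}
\E\,\eps\textstyle\sum_{t<T}h_t^+&=o(1)\quad\text{as }\eps\to0,\label{eq:plus}\\
\E\,\eps\textstyle\sum_{t<T}q(y_t)&\ge c,\label{eq:q}\\
\E\,\eps\textstyle\sum_{t<T}h_t^-&\ge c,\label{eq:minus}
\end{align}
\end{subequations}
uniformly in $N_g$, $B$, $\eta$, $\Q$ and the initial state.
\end{proposition}

The proof is in Appendix~\ref{app:curv}. It has three steps.

First, the discriminator does build a convex region under the cluster, but the whole cluster leaves that region before it has time to spread. Noise only has to start this departure. This gives \eqref{eq:plus}, and explains why $B$ enters through a logarithm.

Second, the cluster cannot imitate the data by switching rapidly among the true points. Such switching would make $g_t$ vanish, and the contraction with it. We exclude it by rescaling $g_t$ to unit size, which gives \eqref{eq:q}.

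Third, the cluster therefore tracks local maxima of a discriminator that is not small. By (A5), these maxima cannot all be degenerate. This gives \eqref{eq:minus}.

\section{Conclusion}
For a kernel GAN with a slow discriminator, a single moving point is the almost sure outcome of training, although no fully collapsed equilibrium is stable. The ratio $\Gamma$ controls whether this happens, and local step size conditions do not rule it out.

The result has limits. The constants come from compactness and depend on the data and the features, so the limit $m=\infty$ is not covered. The proof needs some noise and does not treat exact full-batch training. A polylogarithmic gap remains between the two thresholds on $\Gamma$.

\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:curv}}\label{app:curv}
Constants $C,c>0$ may change from line to line. They depend on the features, on $\PP_r$ and on quantities declared fixed, but not on $\eps,\eta,B,N_g,\Q$ or the state. Let $\F_t$ be the history up to time $t$, and let $\ell=\log(1/\varsigma)$. Under \eqref{eq:regime}, $\eps\to0$ forces $\ell\to\infty$ and $\Gamma\to\infty$. The derivatives of order at most three of the elements of $\G$ are uniformly bounded, and
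\begin{equation}\label{eq:mean}
W_t=w_{y_t}+\xi_t+O(\delta+D_t),\qquad \xi_t:=W_t-\E[W_t\mid\F_t],
\end{equation}
where the $\xi_t$ are bounded martingale differences.

We will also use the \emph{free chain}. It follows \eqref{eq:dyn} with $W_t=B^{-1}\sum_k[a(\zeta_k)-a(U_k)]$, where the $U_k$ are independent and uniform on $\T$. These $W_t$ are i.i.d.\ with mean $g_*$.

We call a set or map \emph{definable} if it is globally subanalytic, identifying $\T$ with $[0,2\pi)^d$. We use the following facts \cite{vdd}. Definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and are closed under Boolean operations, products and projections. The domain of a definable map splits into finitely many definable cells, which are connected embedded analytic submanifolds, on each of which the map is analytic. A definable subset of full dimension in a cell has nonempty relative interior. A definable set with finite fibers is a finite union of graphs of definable maps.

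\subsection{Positive curvature is rare}

\begin{lemma}\label{lem:energy}
If $\eta\Lambda\le1$, every path of the capped or free chain satisfies
$\eta\sum_{t<n}|\nabla g_t(y_t)|^2\le C(|g_0|+\eps n)$ for all $n$.
\end{lemma}
\begin{proof}
Taylor's formula gives $g_t(y_{t+1})\ge g_t(y_t)+\frac\eta2|\nabla g_t(y_t)|^2$. Since $|g_{t+1}-g_t|\le C\eps$, we also have $g_{t+1}(y_{t+1})\ge g_t(y_{t+1})-C\eps$. Sum over $t$ and use $|g_n|\le|g_0|+C\eps n$.
\end{proof}

\begin{lemma}\label{lem:escape}
Fix $L,\kappa>0$. Under \eqref{eq:regime} and for small $\eps$, the capped and free chains satisfy
\[
\E\,\eps\,\#\{t<\lceil L/\eps\rceil:h_t\ge\kappa\}\le C\ell^{-1/2}.
\]
\end{lemma}
\begin{proof}
Put $n=1+\lceil4\ell/(\eta\kappa)\rceil$ and $\varrho=\ell^{-5/4}$. Then
\begin{equation}\label{eq:scales}
\eta n\le C\ell,\qquad\eps n\le C\ell^{-4},\qquad(\varrho+\eps n)\eta n\le C\ell^{-1/4}.
\end{equation}
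We first show that if $h_0\ge\kappa$, then with probability at least a constant $c$ the point $y_k$ leaves the ball of radius $\varrho$ around $y_0$ by time $n$.

Let $H=\nabla^2g_0(y_0)$, and let $e$ be a unit eigenvector for its top eigenvalue $h_0$. Run a second copy $(g_k',y_k')$ from the same state with the same randomness, except that $\zeta_1$ at step $0$ is replaced by an independent copy $\zeta^\sharp$. Then $y_1=y_1'$ and
\[
g_1-g_1'=\varsigma V,\qquad V=a(X_1+\zeta_1)-a(X_1+\zeta^\sharp),
\]
with $X_1=0$ for the free chain. Put $v=\nabla V(y_0)$. The function $x\mapsto a(x)\cdot\partial_e\phi(y_0)$ is not constant. Otherwise $x\mapsto\phi(x)\cdot\partial_e\phi(y_0)$ would be constant, contradicting (A2) and (A4). Hence $\E[(e\cdot v)^2\mid X_1]$ is positive. It is continuous in $(X_1,y_0,e)$, which ranges over a compact set, and $v$ is bounded. So there is a constant $c_1>0$ with $\PP(|e\cdot v|\ge c_1)\ge c_1$.

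Suppose that $|e\cdot v|\ge c_1$ and that both copies stay in the ball through time $n$. Put $u_k=y_k-y_k'$ and $\bar u_k=\max_{i\le k}|u_i|$. For $k\ge1$ we have $|W_k-W_k'|\le C(|u_k|+\varsigma)$ in either chain. Therefore $|g_k-g_k'-\varsigma V|\le C\eps n(\varsigma+\bar u_k)$ for $1\le k\le n$. On the ball, $\nabla^2g_k=H+O(\varrho+\eps n)$. It follows that
\[
u_{k+1}=(I+\eta H)u_k+\eta\varsigma v+\eta R_k,\qquad|R_k|\le C(\varrho+\eps n)(\varsigma+\bar u_k),\qquad u_1=0.
\]
The matrix $I+\eta H$ is positive semidefinite with norm $b=1+\eta h_0$, and
\[
u_k=\eta\sum_{i=1}^{k-1}(I+\eta H)^{k-1-i}(\varsigma v+R_i),\qquad
\eta\sum_{i=1}^{k-1}b^{k-1-i}=\frac{b^{k-1}-1}{h_0}.
\]
We claim that $\bar u_k\le(1+|v|/\kappa)\varsigma b^{k-1}$. If this holds at earlier times, then by \eqref{eq:scales} the terms $R_i$ contribute at most $C\ell^{-1/4}\varsigma b^{k-1}$ to $u_k$. The terms $\varsigma v$ contribute at most $|v|\varsigma b^{k-1}/\kappa$. This proves the claim by induction when $\ell$ is large. Projecting on $e$ now gives
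\[
|e\cdot u_n|\ge c_1\varsigma\frac{b^{n-1}-1}{\Lambda}-C\ell^{-1/4}\varsigma b^{n-1}.
\]
Since $b^{n-1}\ge e^{\eta\kappa(n-1)/2}\ge\varsigma^{-2}$, the right side exceeds $2\varrho$ for small $\eps$, a contradiction. So one of the copies leaves the ball. They have the same law, so each leaves with probability at least $c_1/2$.

By Cauchy--Schwarz, leaving the ball requires $\eta\sum_{k<n}|\nabla g_k(y_k)|^2\ge\varrho^2/(\eta n)$. The Markov property thus gives
\[
\mathbf 1\{h_t\ge\kappa\}\le\frac{C\eta n}{\varrho^2}\,
\E\Big[\eta\sum_{k=t}^{t+n-1}|\nabla g_k(y_k)|^2\Bigm|\F_t\Big].
\]
Sum over $t<\lceil L/\eps\rceil$. Each $k$ occurs at most $n$ times, so Lemma~\ref{lem:energy} bounds the quantity in the statement by $C(\eta n)(\eps n)\varrho^{-2}\le C\ell^{-1/2}$.
\end{proof}

Since $h_t^+\le\kappa+\Lambda\mathbf 1\{h_t\ge\kappa\}$ and $\kappa$ is arbitrary, \eqref{eq:plus} follows for every fixed $L$.

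\subsection{Limits of rescaled paths}
Fix $L>0$. Consider a sequence of capped chains satisfying \eqref{eq:regime} with $\eps,\delta\to0$, and a bounded sequence of scales $r\ge\Gamma^{-1/2}$ such that $|g_0|/r$ is bounded. We suppress the index of the sequence. Put
\[
G_t=g_t/r,\qquad\alpha=\eps/r,\qquad\gamma=\Gamma r^2\ge1,\qquad n=\lceil L/\alpha\rceil,\qquad
M=\max_{t\le n}\Big|\alpha\sum_{k<t}\xi_k\Big|.
\]
Then $\alpha\le\sqrt{\eps\eta}\to0$, and Doob's inequality gives $\E M^2\le C\alpha^2n\to0$. By \eqref{eq:dyn} and \eqref{eq:mean},
\begin{equation}\label{eq:rescaled}
G_{t+1}-G_t=\alpha\big(-rG_t+w_{y_t}+\xi_t+O(\delta+\eps)\big),\qquad
y_{t+1}-y_t=\alpha\gamma\nabla G_t(y_t).
\end{equation}

\begin{lemma}\label{lem:limit}
Choose one path of each chain so that $M\to0$. Along a subsequence, $r\to r_\infty$, $\gamma\to\gamma_\infty\in[1,\infty]$, and $G_{\lfloor s/\alpha\rfloor}$ converges uniformly on $[0,L]$ to a Lipschitz curve $G(s)$. Moreover, $\alpha\sum_{t<n}\delta_{(\alpha t,y_t)}$ converges weakly to $ds\,\nu_s(dy)$, where the $\nu_s$ are probability measures, and the following hold.
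\begin{enumerate}
\item[(a)] $\dot G(s)=-r_\infty G(s)+\int w_y\,\nu_s(dy)$ for almost every $s$.
\item[(b)] If $\gamma_\infty<\infty$, then $\nu_s=\delta_{y(s)}$ for a $C^1$ solution of $\dot y=\gamma_\infty\nabla G(s)(y)$.
\item[(c)] If $\gamma_\infty=\infty$, then for almost every $s$ the measure $\nu_s$ is supported on critical points of $G(s)$. For all but countably many $s\in(0,L)$ with $G(s)\ne0$, the diameter of the support of $\int_{s-u}^{s+u}\nu_{s'}\,ds'$ tends to zero as $u\to0$. In particular, $\nu_s$ is a point mass for almost every $s$ with $G(s)\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|G_{t+1}-G_t|\le C\alpha$. The limits exist by the Arzel\`a--Ascoli theorem and weak compactness, and (a) follows by summing \eqref{eq:rescaled}. If $\gamma$ is bounded, the same argument applies to $y_t$ and gives (b).

For (c), put $E_t=\alpha\gamma|\nabla G_t(y_t)|^2$. Dividing Lemma~\ref{lem:energy} by $r$ gives $\sum_{t<n}E_t\le C$. Hence $\iint|\nabla G(s)|^2\,d\nu_s\,ds=\lim\gamma^{-1}\sum_{t<n} E_t=0$, which is the first claim.

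Pass to a subsequence along which $\sum_{t<n} E_t\delta_{\alpha t}$ converges weakly. Let $s$ be a point that is not an atom of the limit, with $G(s)\ne0$. By (A4), $G(s)$ has a finite number $k$ of critical points. Fix $\beta>0$ and let $\mathcal N$ be their $\beta$-neighborhood. There is $c_\beta>0$ such that, for all small $u$ and far enough along the sequence,
\[
|\nabla G_t|\ge c_\beta\ \text{ outside $\mathcal N$ whenever }|\alpha t-s|\le u,
\qquad\sum_{|\alpha t-s|\le u}E_t\le\min\{\beta c_\beta,\beta^2\}.
\]
Every step of $y_t$ in this window has length $\sqrt{\eta rE_t}\le C\beta$. So the steps that start in $\mathcal N$ lie in $k$ closed balls of radius $C\beta$. A step that starts outside $\mathcal N$ has length at most $E_t/c_\beta$, so these steps have total length at most $\beta$. The polygonal path is connected, and hence its diameter over the window is at most $Ck\beta$. The same bound holds for the support of $\int_{s-u}^{s+u}\nu_{s'}\,ds'$. As $\beta$ is arbitrary, the second claim follows. The last claim follows by Lebesgue differentiation.
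\end{proof}

\subsection{Proof of \eqref{eq:q}}
For a given initial state let $r=|g_0|+\Gamma^{-1/2}$ and $n=\lceil r/\eps\rceil$. We claim that there is $c>0$ such that
\begin{equation}\label{eq:window}
\E\sum_{t<n}q(y_t)\ge cn\qquad\text{whenever \eqref{eq:regime} holds and }\eps,\delta\le c.
\end{equation}
Otherwise there is a sequence with $\eps,\delta\to0$ and $\E\,n^{-1}\sum_{t<n}q(y_t)\to0$. Choose paths with $M+n^{-1}\sum_{t<n}q(y_t)\to0$ and apply Lemma~\ref{lem:limit} with $L=1$. For almost every $s$, the measure $\nu_s$ is supported on the true points.

There are then an index $i$ and an interval on which $\nu_s=\delta_{x_i}$ and $\nabla G(s)(x_i)=0$. If $\gamma_\infty<\infty$, this follows from (b), because a continuous curve in a finite set is constant. If $\gamma_\infty=\infty$, then $|G(0)|=\lim(1-\gamma^{-1/2})=1$, so $G(s)\ne0$ for small $s$, and it follows from (c). Differentiating $\nabla G(s)(x_i)=0$ and using (a) gives $\nabla w_{x_i}(x_i)=0$. This contradicts (A4), and \eqref{eq:window} is proved.

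Now let $R=\max_{\G}|g|+2$, and fix $L=R+1$ for the proposition. Define stopping times by $t_0=0$ and $t_{k+1}=t_k+\lceil(|g_{t_k}|+\Gamma^{-1/2})/\eps\rceil$. Each window $[t_k,t_{k+1})$ has length at most $R/\eps$. The windows with $t_k<1/\eps$ cover $[0,1/\eps)$ and lie in $[0,T)$. Applying \eqref{eq:window} at each of these stopping times gives $\E\sum_{t<T}q(y_t)\ge c/\eps$.

\subsection{Proof of \eqref{eq:minus}}
If \eqref{eq:minus} fails, there is a sequence with $\eps,\delta\to0$ along which its left side tends to zero. By \eqref{eq:plus}, $\eps\sum_{t<T}|h_t|\to0$ in probability. By \eqref{eq:q}, the bounded variable $\eps\sum_{t<T}q(y_t)$ is at least $c/2$ with probability bounded away from zero. Take $r=1$. We can choose paths with
\[
M\to0,\qquad\eps\sum_{t<T}|h_t|\to0,\qquad\eps\sum_{t<T}q(y_t)\ge c/2.
\]
Apply Lemma~\ref{lem:limit}, in which $r_\infty=1$ and $\gamma_\infty=\infty$. We obtain
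\[
\iint q\,d\nu_s\,ds>0,\qquad\iint\big|\lambda_{\max}(\nabla^2G(s))\big|\,d\nu_s\,ds=0.
\]
If $G\equiv0$, then (a) and (A1) give $\nu_s=\PP_r$ for almost every $s$, which contradicts the first relation. So $G\ne0$ on an interval $I$. For almost every $s\in I$ we then have $\nu_s=\delta_{y(s)}$ and
\begin{equation}\label{eq:slide}
\dot G(s)=w_{y(s)}-G(s),\qquad(G(s),y(s))\in\Sigma:=\{(g,y):g\ne0,\ \nabla g(y)=0,\ \det\nabla^2g(y)=0\}.
\end{equation}

We extract an analytic curve from \eqref{eq:slide}. Consider the definable maps $Y:S\to\T$, with $S\subset\R^m$ and graph in $\Sigma$, for which
\[
I_Y=\{s\in I:G(s)\in S,\ y(s)=Y(G(s))\}
\]
has positive measure. Such maps exist, since $\Sigma$ is definable and has finite fibers by (A4). Choose one with $\dim S$ minimal. After passing to a cell, $S$ is an analytic submanifold and $Y$ is analytic. Put $F(g)=w_{Y(g)}-g$.

Almost every $s\in I_Y$ satisfies \eqref{eq:slide} and is an accumulation point of $I_Y$. At such an $s$, the vector $\dot G(s)=F(G(s))$ is tangent to $S$. So the restriction of $Y$ to the definable set $S'=\{g\in S:F(g)\in T_gS\}$ is again one of the maps considered. By minimality $\dim S'=\dim S$, and $S'$ contains a nonempty relatively open subset of $S$. On that subset $F$ is an analytic tangent vector field. Any integral curve $g_s$, together with $y_s=Y(g_s)$, contradicts (A5). This completes the proof of Proposition~\ref{prop:curv}.\hfill$\square$

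\section{Proof of Theorems~\ref{thm:main} and \ref{thm:onset}}\label{app:main}

\subsection{Long-time behavior of the capped chain}
In one update of the capped chain, before any reset, $\xt_j^t-y_t$ is multiplied by $I+\eta\bar H$, where $\bar H$ is the average of $\nabla^2g_t$ along the segment between the two points. The eigenvalues of $\bar H$ lie in $[-\Lambda,h_t+C_0\eps]$ for a constant $C_0$. Thus, up to and including the update that triggers the first reset,
\begin{equation}\label{eq:D}
D_t\le D_0e^{\Gamma S_t},\qquad S_t:=\eps\sum_{k<t}(h_k+C_0\eps).
\end{equation}

\begin{lemma}\label{lem:long}
After decreasing $\delta_0$, there is $c>0$ such that, under \eqref{eq:regime} with $\delta\le\delta_0$ and $\eps$ small, the capped chain almost surely satisfies $\limsup_tS_t/(\eps t)\le-c$, \eqref{eq:c2} and \eqref{eq:c3}. For each fixed $\beta>0$, $\PP(\sup_tS_t\ge\beta)\to0$ uniformly as $\eps\to0$.
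\end{lemma}
\begin{proof}
Over the block $kT\le t<(k+1)T$, put $Z_k^+=\eps\sum(h_t^++C_0\eps)$ and $Z_k^-=\eps\sum h_t^-$. These are uniformly bounded. By Proposition~\ref{prop:curv},
\[
\E[Z_k^+\mid\F_{kT}]=o(1),\qquad\E[Z_k^-\mid\F_{kT}]\ge c.
\]
The strong law for bounded martingale differences gives the bound on $S_t/(\eps t)$. The same argument with \eqref{eq:q} gives \eqref{eq:c3}.

Suppose that $\limsup_t|y_t-z|<c'$. Summing \eqref{eq:dyn} shows that the time averages of $g_t$ and $W_t$ differ by a vanishing amount. The time average of $\xi_t$ tends to zero almost surely, on an event that does not depend on $z$. By \eqref{eq:mean}, the time average of $\nabla^2g_t(y_t)$ is then eventually within $C(c'+\eps+\delta)$ of $\nabla^2w_z(z)$. By (A2) and compactness, the time average of $h_t$ is eventually positive if $c'$, $\eps$ and $\delta$ are small. This contradicts the bound on $S_t$, and proves \eqref{eq:c2}.

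For the last claim, note that $\E[e^{-Z_k^-}\mid\F_{kT}]\le1-2c_2$ for a constant $c_2>0$. Fix $\chi\ge1$. For small $\eps$ we have $\E[e^{\chi Z_k^+}-1\mid\F_{kT}]\le c_2$. Since
\[
e^{\chi(Z_k^+-Z_k^-)}\le e^{-Z_k^-}+e^{\chi Z_k^+}-1,
\]
it follows that $\E e^{\chi S_{kT}}\le(1-c_2)^k$. Within block $k$ we have $S_t\le S_{kT}+Z_k^+$. Markov's inequality and a sum over $k$ give $\PP(\sup_tS_t\ge\beta)\le2e^{-\chi\beta}/c_2$. Finally, $\chi$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onset}}
Let $z$ and $\varrho$ be the center and radius of $\mathcal B$. Choose $\kappa,s_0\in(0,1]$ such that every $g\in\G$ with $|g-\bar g|\le s_0(1+\operatorname{diam}\G)$ satisfies $\nabla^2g\preceq-\kappa I$ on $\mathcal B$ and $|\nabla g(z)|\le\kappa\varrho$. For such $g$, the map $x\mapsto x+\eta\nabla g(x)$ is $(1-\eta\kappa)$-Lipschitz on $\mathcal B$ and moves $z$ by at most $\eta\kappa\varrho$. So it maps $\mathcal B$ into itself.

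Put $\beta=\kappa s_0/4$ and $t_0=\lfloor s_0/\eps\rfloor$. If $|g_0-\bar g|\le\beta$, the preceding applies to $g_t$ for all $t\le t_0$. Hence $D_t\le\pi e^{-\kappa\eta t}$ for these $t$. For small $\eps$, this and $\Gamma\ge\ell^5$ give
\[
D_{t_0}\le\pi e^{-2\beta\Gamma},\qquad\pi e^{-\beta\Gamma}\le\varsigma.
\]
Start the capped chain at time $t_0$, with the same randomness as the true chain. By Lemma~\ref{lem:long}, the event $\sup_tS_t<\beta$ has probability tending to one. On this event, \eqref{eq:D} shows that no reset ever occurs and that $D_t\le\pi e^{-\beta\Gamma}$ for all $t\ge t_0$. This gives \eqref{eq:onset}. The two chains then coincide forever, so \eqref{eq:collapse} follows from \eqref{eq:D} and Lemma~\ref{lem:long}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Theorem~\ref{thm:onset} to $\bar g=g_*\in\G$ and a small ball $\mathcal B$ around its maximum. Call a state \emph{good} if $|g-g_*|\le\beta$ and all generated points lie in $\mathcal B$. For small $\eps$, \eqref{eq:collapse} has probability at least $1/2$ from every good state.

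By (A3) and compactness, there is $\kappa\in(0,\beta]$ such that
\[
|g-g_*|<\kappa,\quad|\nabla g(x)|<\kappa,\quad\lambda_{\max}(\nabla^2g(x))<\kappa\quad\Longrightarrow\quad x\in\mathcal B.
\]
Run the free chain from an arbitrary state. It satisfies $\E|g_t-g_*|^2\le Ce^{-2\eps t}+C\eps$. So there is a constant $L'$ such that $\PP(|g_t-g_*|\ge\kappa)\le1/4$ for small $\eps$ and all $t\ge(L'-1)/\eps$. Choose $t$ uniformly among the integers in $[(L'-1)/\eps,L'/\eps)$. Lemmas~\ref{lem:energy} and \ref{lem:escape} apply to each generated point of the free chain. They show that this point violates the gradient or curvature condition at time $t$ with probability at most $C(\Gamma^{-1}+\ell^{-1/2})$. By a union bound, for $\eps\le\eps_0(N_g)$ there is a time $t\le L'/\eps$ at which the free chain is good with probability at least $1/2$.

One step of either chain is the same function of the state and the $2B$ inputs to $a$. In the true chain, these inputs have a conditional joint density that is bounded below, because $\tau>0$. In the free chain their density is bounded above. So the true transition kernel dominates $c_B$ times the free one, for some $c_B\in(0,1]$.

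Let $\mathcal A$ be the event \eqref{eq:collapse}, which is invariant under time shifts. We have shown that it has probability at least $c_B^{L'/\eps}/4$ from every state. By the Markov property, $\PP(\mathcal A\mid\F_t)\ge c_B^{L'/\eps}/4$ for all $t$. By L\'evy's zero-one law the left side tends to $\mathbf 1_{\mathcal A}$ almost surely. Hence $\PP(\mathcal A)=1$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:none} and Corollary~\ref{cor:blind}}\label{app:none}

\subsection{Proof of Theorem~\ref{thm:none}}
We have $\eta\le\Gamma\le c_0$. For small $c_0$ this gives $\eta\Lambda\le1/2$, so each generator update is injective on $\T$. Choose $j$ with $\xt_j^0\ne y_0$. Let $u_t\neq0$ be a shortest vector from $y_t$ to $\xt_j^t$, and put
\[
e_t=u_t/|u_t|,\qquad A_t=e_t^\top\nabla^2g_t(y_t)e_t,\qquad\Psi_t=\log|u_t|+\Gamma A_t.
\]
The sequence $\Psi_t$ is bounded above. When $D_t\le c_0$, both $e_{t+1}-e_t$ and $y_{t+1}-y_t$ are $O(\eta)$, and
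\begin{align*}
\log|u_{t+1}|-\log|u_t|&=\eta A_t+O(\eta D_t+\eta^2),\\
A_{t+1}-A_t&=\eps\big(e_t^\top\nabla^2W_t(y_t)e_t-A_t\big)+O(\eta).
\end{align*}
Since $\Gamma\eps=\eta$, the terms $A_t$ cancel in the increment of $\Psi_t$. By \eqref{eq:mean},
\[
\Psi_{t+1}-\Psi_t=\eta\big[e_t^\top\nabla^2w_{y_t}(y_t)e_t+e_t^\top\nabla^2\xi_t(y_t)e_t+O(c_0)\big].
\]
The first term in the bracket is bounded below by a positive constant, by (A2) and compactness. The second is a bounded martingale difference, so its time average tends to zero almost surely. If $c_0$ is small, then $\Psi_t\to\infty$ almost surely on the event that $D_t\le c_0$ for all large $t$. That event therefore has probability zero.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:blind}}
Let $A=[D\phi(x_1),\dots,D\phi(x_{N_r})]$. It has full column rank for large $m$, by the proof of (A1) below. The full-batch linearization at the exact solution is
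\[
(g,u)\mapsto\big((1-\eps)g-\eps\pt Au,\ u+\eta A^\top g\big).
\]
Its eigenvalues are $1-\eps$ and the roots of $\rho^2-(2-\eps)\rho+1-\eps+\eps\eta\omega$, where $\omega>0$ ranges over the eigenvalues of $\pt A^\top A$. This is the calculation of \cite{becker23} for equal masses, without isolation. If $\eta\omega<1$, the polynomial is positive at $\pm1$ and has constant term in $(0,1)$. Both roots then lie in the open unit disk. The second assertion is Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:rbf}}\label{app:rbf}
The real Fourier coefficients of $a_k$ are independent Gaussians whose variances are positive and decay like $e^{-c|n|^2}$. So $a_k$ is almost surely analytic. The coordinates of $\sqrt m\,\phi$ are i.i.d.\ with covariance $\Theta:=\Theta_{\sigma^2}$. The strong law in the separable Banach space $C^2(\T\times\T)$ gives the convergence of $K$.

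\subsection{Assumptions (A1)--(A3)}
\textbf{(A1).} The trigonometric polynomial
\[
P_0(x)=\prod_{i=1}^{N_r}\sum_{k=1}^d\big(1-\cos((x-x_i)_k)\big)
\]
is nonnegative, vanishes exactly at the $x_i$, and has positive definite Hessian there. Choose a finite-dimensional space of trigonometric polynomials that contains $P_0$ and realizes all values and gradients at the $x_i$. Each $P$ in it equals $\int\Theta(\cdot-x')\widehat P(x')\,dx'$ for a trigonometric polynomial $\widehat P$. The discriminators $\int K(\cdot,x')\widehat P(x')\,dx'$ converge to $P$ in $C^2$. For large $m$ they still realize all values and gradients at the $x_i$, with a uniformly bounded right inverse.

We can therefore correct the approximation of $P_0$ by $o(1)$ in $C^2$ so that its value and gradient vanish at each $x_i$. For large $m$ the result is positive at all other points. A probability measure with feature mean $\bar\phi$ integrates this function to zero, so it is supported on the $x_i$. Its weights are the $p_i$, because all values at the $x_i$ can be realized.

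\textbf{(A2).} Both conditions are open in $K\in C^2$, so it suffices to check them for $\Theta$. The limit of $D\phi^\top D\phi$ is $-\nabla^2\Theta(0)\succ0$. The limit of $\nabla^2w_y(y)$ is
\[
\sum_ip_i\sum_{n\in\Z^d}e^{-\sigma^2|n|^2/2}\big(1-\cos(n\cdot(y-x_i))\big)\,nn^\top.
\]
Some $x_i$ differs from $y$. The $n$ with $\cos(n\cdot(y-x_i))=1$ form a proper subgroup of $\Z^d$, and its complement spans $\R^d$. So the sum is positive definite.

\textbf{(A3).} The function $g_*$ converges in $C^2$ to $\Theta-1$, and $\Theta$ is a product of one-dimensional theta functions. By Jacobi's triple product, each factor is a positive function of $\cos x_k$ with positive derivative. So the critical points of $\Theta$ are $\{0,\pi\}^d$, all are nondegenerate, and only $0$ is a local maximum. Having only nondegenerate critical points and one local maximum is an open property in $C^2$.

\subsection{Assumptions (A4) and (A5)}
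Fix $m$. We show that (A4) and (A5) hold almost surely on the event that (A1) and (A2) hold.

The first component of $\nabla w_{x_i}(x_i)$ is $\sum_{k=1}^m(\bar\phi_k-\phi_k(x_i))\,\partial_1\phi_k(x_i)$. The summands are independent, and each is a product of two jointly Gaussian variables of positive variance. So the sum is almost surely nonzero.

For the other claims, let $\mathcal J^k$ be the vector space of $k$-jets at a point of maps $\R^d\to\R^m$. Call a subset \emph{thin} if it is covered by countably many smooth images of manifolds of dimension less than $\dim\mathcal J^k-d$.

\begin{lemma}\label{lem:thin}
For a fixed thin set, almost surely no $y\in\T$ has its jet $j^k\phi(y)$ in that set.
\end{lemma}
\begin{proof}
Write $\phi=P+P'$, where $P$ contains the frequencies with $|n|_\infty\le k$, and condition on $P'$. Then $P$ has a density on a finite-dimensional space $\mathcal P$, and $P\mapsto j^kP(y)$ is onto for each $y$. For a smooth map $F:\mathcal M\to\mathcal J^k$, the set $\{(P,y,z):j^k(P+P')(y)=F(z)\}$ is therefore a manifold of dimension $\dim\mathcal P+d+\dim\mathcal M-\dim\mathcal J^k$. If this is less than $\dim\mathcal P$, its projection to $\mathcal P$ has measure zero.
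\end{proof}

In the counts below, $\bar\phi$ is treated as a free parameter in $\R^m$. The thin sets are therefore deterministic.

\textbf{Finite critical sets.} We show that the critical set of each $g\ne0$ is finite, and that $\mathcal Z=\{y:\nabla w_y(y)=0\}$ is finite. These sets are definable. If one is infinite, it contains an analytic arc $y(s)$, which we may parametrize by one of the coordinates of $\T$, shifted to vanish at $s=0$. Let $b_2,\dots,b_d$ be the other standard basis vectors, and put
\[
\psi(z)=y(z_1)+\sum_{i\ge2}z_ib_i,\qquad\Phi=\phi\circ\psi.
\]
Then $v(s)\cdot\partial_i\Phi(s,0)=0$ for $1\le i\le d$, where $v(s)=g$ in the first case and $v(s)=\bar\phi-\Phi(s,0)$ in the second. In both cases $v(0)\ne0$; in the second this follows from (A1) and $N_r\ge2$.

Differentiate $j$ times at $s=0$, for $0\le j<k$. Each of the resulting $dk$ equations has leading term $v(0)\cdot\partial_1^j\partial_i\Phi(0)$, and its other terms involve only lower-order derivatives of $\Phi$. So the equations have independent differentials and define a submanifold of codimension $dk$. The jet $j^k\phi(y(0))$ is a smooth function of $j^k\Phi(0)$ and the $(d-1)k$ free Taylor coefficients of the arc. There are $m$ further parameters, namely $g$ or $\bar\phi$. The jet thus lies in one of finitely many smooth images of manifolds of dimension $\dim\mathcal J^k+m-k$. This is a thin set when $k>m+d$. Lemma~\ref{lem:thin} gives (A4) and the finiteness of $\mathcal Z$.

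\textbf{No degenerate curve.} Suppose that $(g_s,y_s)$ violates (A5), and put $H_s=\nabla^2g_s(y_s)$. If $y_s\equiv y$, then $g_s=w_y+e^{-s}v$ for a fixed vector $v$. So $\det H_s$ is a polynomial in $e^{-s}$, with positive constant term by (A2). It cannot vanish on an interval.

Hence $y_s$ is not constant. Pass to a subinterval on which $y_s\notin\mathcal Z$ and $H_s$ has constant rank. Shrinking it again, choose an analytic vector $e_s\in\ker H_s$ with one fixed coordinate equal to $1$, and translate time so that the interval contains $0$. Differentiating $\nabla g_s(y_s)=0$ gives
\[
H_s\dot y_s=-\nabla w_{y_s}(y_s)\ne0.
\]
Thus $e_s\cdot\nabla w_{y_s}(y_s)=0$, and $\dot y_s$ and $e_s$ are linearly independent. For $d=1$ this is already a contradiction. The vectors $g_0$ and $w_{y_0}$ are also linearly independent, because $g_0\ne0$ has zero gradient at $y_0$ and $w_{y_0}$ does not.

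Complete $\dot y_0,e_0$ to a basis with standard vectors $b_3,\dots,b_d$. Put
\[
\psi(z)=y_{z_1}+z_2e_{z_1}+\sum_{i\ge3}z_ib_i,\qquad\Phi=\phi\circ\psi.
\]
Along the axis $z=(s,0)$ we have $\dot g_s=\bar\phi-\Phi-g_s$ and the $2d$ identities
\[
g_s\cdot\partial_i\Phi=0\ \ (1\le i\le d),\qquad
(\bar\phi-\Phi)\cdot\partial_2\Phi=0,\qquad
g_s\cdot\partial_i\partial_2\Phi=0\ \ (2\le i\le d).
\]
The last group follows from $\nabla g_s(y_s)=0$ and $H_se_s=0$. Differentiate each identity $j$ times at $s=0$, for $0\le j\le k-2$, and use the differential equation to eliminate the derivatives of $g_s$. We obtain $2d(k-1)$ polynomial equations in $(g_0,\bar\phi,j^k\Phi(0))$, with leading terms
\[
g_0\cdot\partial_1^j\partial_i\Phi(0),\qquad w_{y_0}\cdot\partial_1^j\partial_2\Phi(0),\qquad g_0\cdot\partial_1^j\partial_i\partial_2\Phi(0).
\]
In each equation, the other terms involve only derivatives of $\Phi$ of lower order than the leading term. The leading derivatives are all distinct, except that $\partial_1^j\partial_2\Phi(0)$ occurs twice, paired with the independent vectors $g_0$ and $w_{y_0}$. So the equations have independent differentials.

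The $k$-jet of $\psi-y_0$ depends on $dk$ Taylor coefficients of $y_s$ and $(d-1)k$ of $e_s$. Hence $j^k\phi(y_0)$ lies in one of finitely many smooth images of manifolds of dimension
\[
\dim\mathcal J^k+2m+(2d-1)k-2d(k-1)=\dim\mathcal J^k+2m+2d-k.
\]
This is a thin set when $k>2m+3d$. Lemma~\ref{lem:thin} gives (A5). Intersecting the almost sure events over all $m$ completes the proof.\hfill$\square$

\end{document}
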